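# Unbounded Critical Slowing Down in Information Bottleneck Problems: A Universality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimoto-Blahut algorithms slow down near the topological transitions of rate-distortion (RD) and information bottleneck (IB) problems. We show that in the IB this slowing down can be intrinsic to the problem, and that its exponent is unbounded. The cause is a universality theorem. Every non-negative polynomial with a nonempty compact zero set describes the Lagrangian of some finite IB problem near its optimal encoders, up to constant factors and an added sum of squares. For every even $\nu\ge4$ we also construct a strictly positive problem with three source letters, in which a cluster splits by a distance of order $|\beta-\beta_c|^{1/\nu}$. At this transition the IB algorithm, and every method obeying a standard sufficient-decrease condition, takes $\Theta(\varepsilon^{-\nu})$ iterations to come within $\varepsilon$ of an optimal encoder, from an open set of initial conditions. Any algorithm that learns the encoder from data needs $\Omega(\varepsilon^{-2\nu})$ samples, in the local minimax sense. Alphabets of size polynomial in $d$ allow $\nu=2^d-2$. In contrast, $O(\log(1/\varepsilon))$ projected gradient steps and $O(\varepsilon^{-2})$ samples suffice for every finite RD problem, even at its critical points.

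## I. Introduction

Let a source $X$ and a label $Y$ be jointly distributed on finite alphabets $\mathcal X$ and $\mathcal Y$. The information bottleneck (IB) problem [1] is to minimize the Lagrangian
$$L_\beta(e)=I(X;\hat X)-\beta I(\hat X;Y)\tag{1}$$
over all encoders $e(\hat x|x)$. It is usually solved by a variant of the Arimoto-Blahut (AB) algorithm [2], [3], which we call the IB algorithm. The *effective cardinality* of an encoder is the number of distinct decoders $p(y|\hat x)$ that it uses. A value $\beta_c$ at which this number changes for the optimal encoders is a *topological transition*.

Agmon, Benger, Ordentlich and Tishby [4] showed that the AB algorithm slows down near the transitions of rate-distortion (RD) problems. They argued, by comparison with a tangent RD problem, that the IB algorithm behaves similarly. They left open whether other algorithms, stochastic gradient descent among them, must also slow down. Two questions are thus at stake: how severe can critical slowing down (CSD) be, and does it belong to the algorithm or to the problem?

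Statistical physics suggests that a few exponents should describe all transitions. We prove that the IB admits no such list.

1. **The IB Lagrangian is universal** (Theorem 1). Let $P\ge0$ be any polynomial with a nonempty compact zero set. In some finite IB problem, the excess of (1) over its minimum is comparable to $P(u)+|v|^2$, in analytic coordinates around the optimal encoders. These encoders form, up to relabeling, a copy of the zero set of $P$.

2. **Critical exponents are unbounded** (Theorems 4 and 5). For every even $\nu\ge4$ there is a transition at which a cluster splits by a distance of order $|\beta-\beta_c|^{1/\nu}$. Three source letters and $O(\nu^2)$ labels suffice. If both alphabets may grow, their sizes need only be polylogarithmic in $\nu$, along the sequence $\nu=2^d-2$.

3. **The slowing down is intrinsic** (Theorems 6 and 7). At these transitions, every method obeying a standard sufficient-decrease condition takes $\Theta(\varepsilon^{-\nu})$ iterations from an open set of initial encoders. Every algorithm that works from samples, including stochastic gradient descent, needs $\Omega(\varepsilon^{-2\nu})$ of them to succeed on two nearby problems.

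In finite RD problems, by contrast, a change of algorithm restores linear convergence at any critical point (Proposition 8). A tangent RD problem therefore gives no upper bound on the difficulty of an IB problem.

The IB results concern problems that we construct, and make no claim about typical ones. Accuracy always refers to the encoder, and implied constants may depend on the problem.

## II. Related Work

Witsenhausen and Wyner [5] described the optimal trade-off by a convex envelope, and we use their description throughout. Gedeon et al. [6] analyzed symmetry-breaking bifurcations of the IB, and Wu and Fischer [7] located transitions through the second variation. Ngampruetikorn and Schwab [8] gave a second-order theory of the first transition, in which a new representor gains mass linearly in $\beta-\beta_c$. Agmon [9] studied continuous and discontinuous bifurcations for the purpose of root tracking. Our examples show that no expansion of fixed order can describe every transition. Binary and ternary sources are already known to differ with respect to cardinality bounds [10], [11]. We use an identity from [11] to show that they also differ here.

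Piran et al. [12] describe the convergence time of the IB algorithm near a transition by an eigenvalue of its linearization. For channel capacity, Nakagawa et al. [13] analyze degenerate cases in which the AB error is of order $1/k$ after $k$ steps. In general, the rate of a descent method is bounded in terms of a Łojasiewicz exponent [14], [15]. Such bounds, with the exponent unspecified, were recently derived for a constrained IB problem [16]. We know of no earlier result on how degenerate an IB optimum can be. Slow convergence of the EM algorithm at singular mixture models is studied in [17].

Our construction starts from the connection between the IB and multinomial mixtures, due to Slonim and Weiss [18]. We use the word *universality* as in Mnëv's theorem [19] and its analogue for Nash equilibria [20]. The repeated-squaring polynomial in Theorem 5 is a classical source of large Łojasiewicz exponents; see [21].

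## III. Universality of the IB Lagrangian

Let $n=|\mathcal X|$, let $p>0$ be the source distribution, and write $W$ for the channel $p(y|x)$. We take $\hat{\mathcal X}=\{1,\dots,n\}$, which suffices for minimizing (1). Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$.

An encoder is the same as a decomposition $p=\sum_jw_jq_j$, with masses $w_j$ and posteriors $q_j$ in the simplex $\Delta\mathcal X$. In these terms,
$$L_\beta(e)=H(X)-\beta H(Y)+\sum_jw_j\big[\beta H(Wq_j)-H(q_j)\big].$$
A *potential* is a function $\psi(q)=\beta H(Wq)-H(q)+\ell(q)$ on $\Delta\mathcal X$, with $\ell$ linear. On the simplex, linear functions include the constants. If $\psi\ge0$ and $p$ is a convex combination of zeros of $\psi$, then $n$ zeros suffice by Carathéodory's theorem, and so
$$\mathcal E(e):=L_\beta(e)-\min L_\beta=\sum_jw_j\psi(q_j).\tag{2}$$
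Such a potential always exists: subtract a linear function that supports the lower convex envelope at $p$ [5].

At an interior zero of $\psi$, stationarity expresses $q$ as a function of $Wq$. Distinct interior zeros therefore have distinct decoders, and we may count posteriors to find the effective cardinality.

**Theorem 1.** *Let $P\ge0$ be a polynomial of degree at most $r$ on $\mathbb R^d$, whose zero set $Z$ is nonempty and compact. There are an IB problem with $n=\binom{d+2r+2}{d}$ and $|\mathcal Y|=O(n^5)$, a value of $\beta$, and an open set $\mathcal O$ of encoders with the following properties.*

1. *There are analytic coordinates $(u,v)$, mapping $\mathcal O$ onto a neighborhood of $Z\times\{0\}$, in which*
$$\mathcal E\asymp P(u)+|v|^2.$$
2. *Every optimal encoder lies in $\mathcal O$ after exactly one relabeling of $\hat{\mathcal X}$.*

*The constant in $O(n^5)$ is absolute.*

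Every real algebraic set is the zero set of a sum of squares. Every closed smooth manifold is diffeomorphic to a compact real algebraic set [22]. Hence:

**Corollary 1.1.** *Every nonempty compact real algebraic set, and in particular every nonempty closed smooth manifold, is homeomorphic to the set of optimal encoders of a finite IB problem at some $\beta$, taken up to relabeling.*

The proof has three steps. First, we find a potential with a large zero set. Let $\Theta$ be the simplex on $\{0,\dots,d\}$. Let $\mathcal X$ consist of the count vectors $x$ of $N$ draws from $\{0,\dots,d\}$, so that $n=\binom{d+N}{d}$. Let $W_0(y|x)=x_y/N$, and let $m_\theta$ be the multinomial distribution with parameter $\theta\in\Theta$. Then
$$\psi_0(q):=D(q\,\|\,m_{W_0q})=NH(W_0q)-H(q)-\sum_xq(x)\log\binom Nx\tag{3}$$
is a non-negative potential at $\beta=N$. It vanishes exactly on the multinomial distributions.

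Second, we add rare labels. Put
$$h(u)=(1+u)\log(1+u)-u,\qquad h_C(u)=h(u)+C\,h(-u/C).$$
Given $c_i>0$, $C_i\ge1$ and $a_i:\mathcal X\to(-1,1)$, let $\beta=N+\sum_ic_i(1+C_i)$. Let $\beta W$ have the rows $NW_0(y|\cdot)$, $c_i(1+a_i)$ and $c_i(C_i-a_i)$. Then $W$ is a channel, and expanding the entropy row by row gives
$$\beta H(Wq)=NH(W_0q)-\sum_ic_i\,h_{C_i}(\langle a_i,q\rangle)+\text{linear}.\tag{4}$$

The added terms are all concave in $q$. Along the curved family $m_\theta$, however, $\langle a_i,m_\theta\rangle$ is a polynomial in $\theta$, and this removes the restriction. Call a function on a Euclidean ball centered at $0$ *admissible* if it has the form
$$U=g-\sum_{i=1}^Ic_i\,h_{C_i}(f_i),\qquad c_i>0,\quad C_i\ge1,\tag{5}$$
where $g$ and the $f_i$ are polynomials of degree at most two, $f_i(0)=0$ and $|f_i|<1$. Positive combinations of admissible functions are admissible. The next lemma is proven in Appendix A.

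**Lemma 2.** *Let $\Phi$ be a sum of $J$ polynomials of degree at most $D$, each depending on a single linear form. For every ball centered at $0$, integer $k$ and $\eta>0$, there is an admissible $U$ with $I\le JD$ and $\|U-\Phi\|_{C^k}<\eta$, such that $U-\Phi$ and its gradient vanish at $0$. The coefficients of the $f_i$ can be taken arbitrarily small.*

Third, approximation must be turned into an exact statement, since an arbitrarily small error can destroy a singularity.

**Proposition 3.** *Let $P\ge0$ be a polynomial of degree at most $r$ on the affine hull of $\Theta$, whose zero set $Z$ is nonempty and interior to $\Theta$. Let $N=2r+2$. Let $\theta_2,\dots,\theta_M$, with $2\le M\le n$, be distinct interior points outside $Z$. There are a channel $W$ with $O(n^5)$ labels, a potential $\psi\ge0$, and an analytic map $\theta\mapsto\tilde m_\theta$ with $W_0\tilde m_\theta=\theta$, such that:*

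1. *The zeros of $\psi$ are the $\tilde m_\theta$ with $\theta\in Z$, together with points $q_2^*,\dots,q_M^*$ at which its Hessian is positive definite. All are interior.*
2. *$\psi(\tilde m_\theta+z)\asymp P(\theta)+|z|^2$ for $\theta$ near $Z$ and small $z\in\ker W_0$.*

*Moreover, $q_j^*$ can be made arbitrarily close to $m_{\theta_j}$, and $\tilde m$ arbitrarily $C^2$-close to $m$. At the same time, $H(Wq)$ can be made arbitrarily $C^2$-close to $H(W_0q)$, up to a linear function, on any given compact set of interior points.*

Proposition 3 and Theorem 1 are proven in Appendix B. The extra zeros serve to absorb the constraint $\sum_jw_jq_j=p$. With $n-1$ of them, the remaining posterior can move freely, and only the masses need to adjust.

## IV. Topological Transitions with Arbitrary Exponents

With one zero fewer, a degenerate zero of the potential produces a topological transition.

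**Definition 1.** Let $\nu\ge4$ be even. An IB problem has a *critical point of exponent $\nu$* at $\beta_c$ if it has there a potential $\psi\ge0$ with exactly $n-1$ zeros $q_1^*,\dots,q_{n-1}^*$, all interior and with average $p$, such that the following hold.

- **(C1)** The Hessian of $\psi$ is positive definite at $q_j^*$ for $j\ge2$. In some analytic coordinates $(s,v)\in\mathbb R\times\mathbb R^{n-2}$ centered at $q_1^*$, we have $\psi\asymp s^{\nu+2}+|v|^2$. Write $\gamma(s)$ for the curve $v=0$.
- **(C2)** The vectors $q_1^*,\dots,q_{n-1}^*,\gamma'(0)$ form a basis of $\mathbb R^{\mathcal X}$. Let $\Gamma(q)$ be $H(Wq)$ minus the linear function that makes $\Gamma(q_j^*)=0$ for all $j$ and $(\Gamma\circ\gamma)'(0)=0$. Then $\kappa:=(\Gamma\circ\gamma)''(0)\ne0$.

The next theorem, proven in Appendix C, describes the globally optimal encoders around such a point.

**Theorem 4.** *At a critical point of exponent $\nu$, let $\beta=\beta_c+t$ with $|t|$ small. If $\kappa t\ge0$, every optimal encoder has effective cardinality $n-1$. If $\kappa t<0$, the optimal encoder is unique up to relabeling and has effective cardinality $n$. In that case its masses are bounded away from zero, and the least distance between two of its posteriors is $\asymp|t|^{1/\nu}$.*

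All these exponents occur (see Appendix D).

**Theorem 5.**

*(a) For every even $\nu\ge4$, some strictly positive $p(x,y)$ with $|\mathcal X|=3$ and $|\mathcal Y|=O(\nu^2)$ has a critical point of exponent $\nu$.*

*(b) For every $d\ge3$, some $p(x,y)$ with $|\mathcal X|=\binom{d+10}{10}$ and $|\mathcal Y|=O(|\mathcal X|^5)$ has a critical point of exponent $2^d-2$.*

## V. Slowing Down Beyond Arimoto-Blahut

Fix a critical point of exponent $\nu$, and write $L=L_{\beta_c}$. Let $e^*$ be the optimal encoder in which representors $1$ and $n$ share the posterior $q_1^*$ with equal masses, and representor $j$ has posterior $q_j^*$ otherwise.

A *descent method* is any rule for producing encoders $e_0,e_1,\dots$ such that, for a constant $c_0>0$,
$$L(e_k)-L(e_{k+1})\ge c_0\max\big\{|e_{k+1}-e_k|^2,\ |\nabla L(e_k)|^2\big\}\tag{6}$$
whenever $e_k$ lies in a fixed neighborhood of $e^*$. Gradient descent with a small constant step satisfies (6) in any smooth coordinates, softmax logits for example.

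The IB algorithm satisfies it too. Let $w_j,q_j$ belong to an encoder $e$, and set
$$\mathcal F(\tilde e)=\sum_{x,j}p(x)\tilde e(j|x)\Big[\log\frac{\tilde e(j|x)}{w_j}+\beta_cD\big(W(\cdot|x)\,\|\,Wq_j\big)\Big]-\beta_cI(X;Y).$$
Then $\mathcal F\ge L$, with equality at $e$. The next iterate $e'$ minimizes $\mathcal F$ [1], and
$$\mathcal F(\tilde e)-\mathcal F(e')=\sum_xp(x)D\big(\tilde e(\cdot|x)\,\|\,e'(\cdot|x)\big).$$
Pinsker's inequality gives $L(e)-L(e')\ge c|e-e'|^2$. In particular, $e^*$ is a fixed point. Its entries are positive, so $\nabla L(e)=\nabla\mathcal F(e)=O(|e-e'|)$ near $e^*$, and (6) follows.

**Theorem 6.** *Consider any descent method at a critical point of exponent $\nu$. From every $e_0$ close enough to $e^*$, it converges to an optimal encoder with error $O(k^{-1/\nu})$. There is an open set of initial encoders, filling at least a fixed fraction of every small ball around $e^*$, from which the distance of $e_k$ to the set of optimal encoders is $\asymp k^{-1/\nu}$ as $k\to\infty$. From these, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-\nu})$ iterations.*

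The proof is in Appendix E. Condition (6) need not hold for Newton or momentum methods. The next bound has no such restriction.

Let $W^{(\delta)}$ be $W$ followed by an erasure of the label with probability $\frac12-\delta$. This multiplies $I(\hat X;Y)$ by $\frac12+\delta$. The problem $(p,W^{(0)})$ again has a critical point of exponent $\nu$, at $2\beta_c$, and it is strictly positive if $W$ is.

**Theorem 7.** *For every small $\varepsilon$ there is $\delta=O(\varepsilon^\nu)$ such that, at $\beta=2\beta_c$, no encoder is within $\varepsilon$ of an optimal encoder for both $(p,W^{(0)})$ and $(p,W^{(\delta)})$. Suppose that an algorithm achieves accuracy $\varepsilon$ with probability at least $2/3$ on each of these two problems.*

1. *If its input is $K$ independent samples of $(X,Y)$, then $K=\Omega(\varepsilon^{-2\nu})$.*
2. *If its input is $p(x,y)$ up to an arbitrary additive error of $2^{-b}$ per entry, then $b\ge\nu\log_2(1/\varepsilon)-O(1)$.*

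*Proof.* The two Lagrangians are $L_{\beta_c}$ and $L_{\beta_c+t}$, with $t=2\beta_c\delta$. Choose the sign of $\delta$ so that $\kappa t<0$. An optimal encoder at $\beta_c$ has an empty representor or two equal posteriors. By Theorem 4, its distance from every optimal encoder at $\beta_c+t$ is at least $c|t|^{1/\nu}$. This exceeds $2\varepsilon$ when $|\delta|=C\varepsilon^\nu$ with $C$ large.

The algorithm must therefore distinguish the two problems, and we apply Le Cam's two-point argument [23]. The divergence between the two laws of $K$ samples is $O(K\delta^2)$, while their total variation distance must be at least $1/3$. Pinsker's inequality gives the first claim. The second holds because the two joint distributions differ by at most $|\delta|$ in each entry. ∎

For the problems of Theorem 5(b), each further bit of the encoder thus costs, asymptotically, $2^d-2$ bits of precision in the data.

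## VI. Comparison with Rate-Distortion and Binary Sources

None of this occurs in a finite RD problem. The following is a standard consequence of Hoffman's bound [24]; compare [25].

**Proposition 8.** *Fix a finite RD problem with $p>0$ and finite distortions, and any $\beta>0$. Projected gradient descent on the representors' distribution reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Solving the empirical problem on $O(\varepsilon^{-2})$ samples gives accuracy $\varepsilon$ with probability at least $2/3$.*

*Proof.* Let $B$ be the matrix with entries $e^{-\beta d(x,\hat x)}$. The optimal marginals $\pi$ minimize $f_p(\pi)=-\sum_xp(x)\log(B\pi)_x$ on the simplex, and the encoder is a Lipschitz function of $\pi$.

The function $f_p$ is strongly convex in $B\pi$. Its minimizers therefore form a polytope $\{\pi:B\pi=b^*\}$, and $f_p-\min f_p\ge c|B\pi-b^*|^2$. By Hoffman's bound, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $f_p-\min f_p\ge c'\operatorname{dist}^2$, where $\operatorname{dist}$ is the distance to this polytope.

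Let $\Lambda$ be a Lipschitz constant of $\nabla f_p$. A projected gradient step $\pi\mapsto\pi_+$ of size $1/\Lambda$ satisfies
$$f_p(\pi_+)-\min f_p\le\tfrac\Lambda2\big(\operatorname{dist}(\pi)^2-\operatorname{dist}(\pi_+)^2\big).$$
It thus divides $\operatorname{dist}^2$ by at least $1+2c'/\Lambda$.

Finally, $f_p-f_{p'}$ is $O(|p-p'|)$-Lipschitz. Hence every minimizer of $f_{p'}$ satisfies $c'\operatorname{dist}^2\le O(|p-p'|)\operatorname{dist}$. Take $p'$ to be the empirical distribution. ∎

The source alphabet in Theorem 5(a) is also the smallest possible.

**Proposition 9.** *An IB problem with $|\mathcal X|=2$ has no critical point of exponent $\nu\ge4$.*

*Proof.* Identify $q$ with $q(1)\in(0,1)$. By [11, Eq. (3)], every potential satisfies
$$q(1-q)\psi''(q)=1-\beta+\beta\sum_y\frac{W(y|0)W(y|1)}{(Wq)(y)}.$$
Each summand is constant or has a strictly positive second derivative. At a zero of $\psi$ of order at least six, the left side vanishes together with its second derivative. All summands are then constant, so $\psi''\equiv0$. This contradicts (C1). ∎

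## VII. Discussion

The question raised in [4] has different answers in its two settings. At a critical point of a finite RD problem, the loss of linear convergence is a property of the algorithm. In the IB it can be a property of the problem: the optimal encoder may depend on the data with an arbitrarily small Hölder exponent, and no algorithm can recover what the data do not determine. Likewise, the Łojasiewicz exponent in a convergence analysis of the IB cannot be bounded in terms of $|\mathcal X|$ alone.

Our examples are finely tuned, and we do not control the constants in the estimates. At any fixed accuracy, however, the slowing down of the IB algorithm survives perturbation. Its first $k$ iterates depend continuously on the problem, and the set of optimal encoders is upper semicontinuous. So for each small $\varepsilon$, the bound of $c\varepsilon^{-\nu}$ iterations holds on an open set of three-letter problems and values of $\beta$. This set depends on $\varepsilon$.

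We do not know whether exponents are bounded when $|\mathcal Y|$ is fixed. The channels in Theorems 1 and 5(b) have zero entries, and we have not shown that they can be made strictly positive.

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[2] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] R. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[4] S. Agmon, E. Benger, O. Ordentlich, and N. Tishby, "Critical slowing down near topological transitions in rate-distortion problems," arXiv:2103.02646, 2021.

[5] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

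[6] T. Gedeon, A. E. Parker, and A. G. Dimitrov, "The mathematical structure of information bottleneck methods," *Entropy*, vol. 14, 2012.

[7] T. Wu and I. Fischer, "Phase transitions for the information bottleneck in representation learning," arXiv:2001.01878, 2020.

[8] V. Ngampruetikorn and D. J. Schwab, "Perturbation theory for the information bottleneck," arXiv:2105.13977, 2021.

[9] S. Agmon, "The information bottleneck's ordinary differential equation: First-order root-tracking for the IB," arXiv:2306.09790, 2023.

[10] E. Benger, S. Asoodeh, and J. Chen, "The cardinality bound on the information bottleneck representations is tight," arXiv:2305.07000, 2023.

[11] D. Tang and J. Chen, "On the cardinality of optimal representations in the binary-source information bottleneck," arXiv:2610.06627, 2026.

[12] Z. Piran, R. Shwartz-Ziv, and N. Tishby, "The dual information bottleneck," arXiv:2006.04641, 2020.

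[13] K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, "Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[15] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[16] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[17] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu, "Singularity, misspecification and the convergence rate of EM," *Ann. Statist.*, vol. 48, 2020.

[18] N. Slonim and Y. Weiss, "Maximum likelihood and the information bottleneck," in *Proc. NIPS*, 2002.

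[19] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Lecture Notes in Math.*, vol. 1346, 1988.

[20] R. S. Datta, "Universality of Nash equilibria," *Math. Oper. Res.*, vol. 28, 2003.

[21] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[22] A. Tognoli, "Su una congettura di Nash," *Ann. Scuola Norm. Sup. Pisa*, vol. 27, 1973.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[25] I. Necoara, Y. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, vol. 175, 2019.

## Appendix A: Proof of Lemma 2

It suffices to treat one polynomial $\Phi(s)$ in one variable. We use induction on its degree $D$. If $D\le2$, take $U=g=\Phi$.

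Let $D\ge3$, and let $\Phi_D\ne0$ be the leading coefficient. For $|s|<1$,
$$\log(1+2s\cos\alpha+s^2)=2\sum_{j\ge1}\frac{(-1)^{j-1}\cos j\alpha}{j}\,s^j.$$
Multiplying by $1+2s\cos\alpha+s^2$ gives $h(2s\cos\alpha+s^2)=\sum_{j\ge2}A_j(\alpha)s^j$, where
$$A_D(\alpha)=\frac{2(-1)^D}{D-1}\Big[\frac{\cos D\alpha}{D}-\frac{\cos(D-2)\alpha}{D-2}\Big].$$
This function of $\alpha$ has mean zero and is not identically zero, so it takes both signs. Choose $\alpha$ such that $c:=-\Phi_D/A_D(\alpha)>0$.

Put $f(s)=2\delta s\cos\alpha+\delta^2s^2$. Then
$$-c\,\delta^{-D}h_C(f(s))=\Phi_Ds^D+b(s)+E(s),$$
where $b$ is a polynomial of degree less than $D$, and
$$E(s)=-c\sum_{j>D}A_j(\alpha)\delta^{j-D}s^j-c\,\delta^{-D}C\,h\big(-f(s)/C\big).$$
Both terms of $E$ vanish at $0$ together with their first derivatives. On a bounded interval, the first is $O(\delta)$ in $C^k$. For fixed $\delta$, the second is $O(1/C)$ in $C^k$. Take $\delta$ small and then $C$ large, and apply the induction hypothesis to $\Phi-\Phi_Ds^D-b$. Each degree uses one term of (5). ∎

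## Appendix B: Proof of Theorem 1

### Perturbing the multinomial potential

The functions $\theta\mapsto m_\theta(x)$ form a basis of the polynomials of degree at most $N$ on $\Theta$. Each such polynomial $f$ therefore has a unique $\hat f\in\mathbb R^{\mathcal X}$ with $\langle\hat f,m_\theta\rangle=f(\theta)$.

Let $F$ be a polynomial map of degree at most $N/2$ on $\Theta$. Let $U$, as in (5), be admissible on a ball containing $F(\Theta)$. Put $G=g\circ F$ and $F_i=f_i\circ F$. We always take the coefficients of $f_i$ small enough that the entries of $\hat F_i$ lie in $[-\frac12,\frac12]$. For small $\mu>0$, set $\chi=1-\mu\hat G$ and
$$\psi_\mu(q)=\psi_0(q)-\langle\log\chi,q\rangle-\mu\sum_ic_i\,h_{C_i}\big(\langle\hat F_i/\chi,q\rangle\big).\tag{7}$$
By (3) and (4), this is a potential for a channel with $d+1+2I$ labels. We have $\psi_\mu=\psi_0+\mu R_\mu$, where $R_\mu(q)$ is analytic in $(\mu,q)$ near $\{0\}\times\Delta\mathcal X$, and $R_0(m_\theta)=U(F(\theta))$.

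**Lemma 10.** *Let $\psi_\mu=\psi_0+\mu R_\mu$, with each $R_\mu$ continuous on $\Delta\mathcal X$ and analytic in its interior. Suppose that $R_\mu\to R_0$ uniformly as $\mu\downarrow0$, and with all derivatives on compact sets of interior points. Put $V_0(\theta)=R_0(m_\theta)$. For all small $\mu>0$:*

*(a) Let $K$ be a closed ball interior to $\Theta$. On a tube $\{m_\theta+z:\theta\in K,\ z\in\ker W_0,\ |z|\le r_K\}$, independent of $\mu$,*
$$\psi_\mu(m_\theta+z)-\mu V_\mu(\theta)\asymp|z-z_\mu(\theta)|^2.$$
*Here $z_\mu$ and $V_\mu$ are analytic, and $z_\mu\to0$ and $V_\mu\to V_0$ with all derivatives.*

*(b) If $T\subset\Delta\mathcal X$ is compact and $V_0(\theta)>0$ whenever $m_\theta\in T$, then $\psi_\mu>0$ on $T$.*

*Proof.* (a) The function $z\mapsto\psi_0(m_\theta+z)=D(m_\theta+z\,\|\,m_\theta)$ has a nondegenerate minimum $0$ at $z=0$. On a thin tube, $\psi_\mu$ is thus uniformly strongly convex in $z$. By the implicit function theorem, its minimizer $z_\mu(\theta)$ is analytic and is $O(\mu)$ in every $C^k$ norm. Define $\mu V_\mu(\theta)$ as the minimum value. Since $\psi_0(m_\theta+z_\mu)=O(\mu^2)$ in every $C^k$ norm, $V_\mu\to V_0$.

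(b) The function $R_0$ is bounded below by a positive constant on a neighborhood, in $T$, of the multinomials. So is $\psi_0$ on the rest of $T$. ∎

Below, $R_\mu$ also depends analytically on a parameter $\tau$ in a cube, and the hypotheses hold uniformly in $\tau$. The same proof then gives the conclusions uniformly, with $V_\mu$ continuous in $\tau$.

### Proof of Proposition 3

*Step 1: the target function.* Define
$$F(\theta)=P(\theta)\,\theta\in\mathbb R^{d+1},$$
which has degree at most $N/2$. Let $S$ be the sum of the coordinates on $\mathbb R^{d+1}$. Then $S\circ F=P$, and $|F|\le P$ on $\Theta$. The map $F$ sends $Z$ to $0$. Off $Z$ it is an injective immersion, since $\theta=F/S(F)$. In particular, the points $\omega_j=F(\theta_j)$ are distinct and nonzero.

Choose linear coordinates $\lambda_0,\dots,\lambda_d$ on $\mathbb R^{d+1}$ such that the numbers $\lambda_0(\omega_j)$ are distinct and nonzero. Let $\phi_i$ be the interpolation polynomial with $\phi_i(\lambda_0(\omega_j))=\lambda_i(\omega_j)$ for all $j$. Put
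$$Q=\prod_{j=2}^M\big(\lambda_0-\lambda_0(\omega_j)\big)^2+\sum_{i=1}^d\big(\lambda_i-\phi_i(\lambda_0)\big)^2,\qquad\Phi=SQ.$$
The zeros of $Q$ are exactly the $\omega_j$, and they are nondegenerate. Hence $\Phi\circ F=P\cdot(Q\circ F)$ is non-negative and vanishes exactly on $Z\cup\{\theta_2,\dots,\theta_M\}$. Fix disjoint closed balls $K_j$ around the $\theta_j$, interior to $\Theta$ and missing $Z$, on which the Hessian of $\Phi\circ F$ is positive definite.

*Step 2: approximation.* Let $B_j$ be polynomials in $\lambda_0$ of degree at most $M$, divisible by $\lambda_0^2$, with $B_j(\omega_i)=\mathbf 1\{i=j\}$. For small $\sigma>0$, apply Lemma 2 with $k=2$ and $\eta=\sigma^2$. This gives approximants $U_*$ of $\Phi-\sum_jB_j$ and $U_j$ of $B_j$. For $\tau\in[-\sigma,\sigma]^{M-1}$, the function
$$U_\tau=U_*+\sum_j(1+\tau_j)U_j\tag{8}$$
is admissible. It differs from $\Phi+\sum_j\tau_jB_j$ by $O(\sigma^2)$ in $C^2$, and has the same value and gradient at $0$.

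To count labels, note that $\Phi$ is a sum of $d+1$ polynomials of degree at most $2n$, each in at most three linear forms. Each is a linear combination of $O(n^3)$ powers of linear forms. So $I=O(dn^4)=O(n^5)$.

Since $U_\tau(\omega)-\Phi(\omega)=O(\sigma|\omega|^2)$ and $|F|\le P$, we have $U_\tau\circ F=P\cdot(Q\circ F+O(\sigma))$ on $\Theta$. For small $\sigma$, therefore,
$$U_\tau\circ F\ge cP\quad\text{outside the interiors of the }K_j.\tag{9}$$
On $K_j$, the function $U_\tau\circ F$ is strongly convex. Its minimum is $\tau_j+O(\sigma^2)$, and is attained within $O(\sigma)$ of $\theta_j$. Fix $\sigma$ so small that this minimum is within $\sigma/3$ of $\tau_j$. Form $\psi_{\mu,\tau}$ from $U_\tau$ by (7).

*Step 3: the extra zeros.* Let $k_j(\tau)=\min_{K_j}V_{\mu,\tau}$, with $V_{\mu,\tau}$ as in Lemma 10(a). For small $\mu$ we have $|k_j(\tau)-\tau_j|\le\sigma/2$. The continuous map $\tau\mapsto\tau-k(\tau)$ thus sends the cube into itself. Brouwer's theorem gives a $\tau$ with all $k_j(\tau)=0$. Let $\psi=\psi_{\mu,\tau}$ for this $\tau$. By Lemma 10(a), $\psi$ is non-negative on the tube over $K_j$. It has a single zero $q_j^*$ there, and this zero is nondegenerate.

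*Step 4: the zeros over $Z$.* Define the distributions
$$\pi_\theta=\frac{\chi\,m_\theta}{1-\mu G(\theta)}.$$
Let $q\in\Delta\mathcal X$ be such that $\theta=W_0q$ is interior, and put $\delta=q-\pi_\theta$. We have the exact identities
$$\psi_0(q)-\langle\log\chi,q\rangle=D(q\,\|\,\pi_\theta)-\log\big(1-\mu G(\theta)\big),$$
$$\langle\hat F_i/\chi,q\rangle=\frac{F_i(\theta)}{1-\mu G(\theta)}+\langle\hat F_i/\chi,\delta\rangle.$$
Since $f_i(0)=0$, we have $F_i=O(P)$. Since $h_C(u)=O(u^2)$, the polynomial $g$ has the same value and gradient at $0$ as $U_\tau$, and hence as $\Phi$. Therefore $G=Q(0)P+O(P^2)$, where $Q(0)>0$. Substituting into (7),
$$\psi(q)=D(q\,\|\,\pi_\theta)+\mu Q(0)P(\theta)+O\big(\mu P(\theta)^2+\mu|\delta|^2\big),\tag{10}$$
uniformly in $\tau$ and in small $\mu$.

Fix a small $P_0>0$, independent of $\mu$. For small $\mu$, Pinsker's inequality and (10) give
$$\psi(q)\ge\tfrac14|\delta|^2+\tfrac12\mu Q(0)P(\theta)\qquad\text{whenever }P(\theta)\le P_0.$$
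On this region $\pi_\theta$ is bounded below, so $D(q\,\|\,\pi_\theta)=O(|\delta|^2)$. Thus $\psi\asymp P(\theta)+|\delta|^2$ there.

It remains to straighten the coordinates, because $W_0\pi_\theta$ need not equal $\theta$. Let $\partial_y$ denote differentiation in the direction $\mathbf 1_y-\theta$. Then $\partial_ym_\theta(x)=m_\theta(x)\big(x_y/\theta(y)-N\big)$, and so
$$(W_0\pi_\theta-\theta)(y)=-\frac{\mu\,\theta(y)\,\partial_yG(\theta)}{N\big(1-\mu G(\theta)\big)}.$$
The polynomial $G$ is divisible by $P$. Also $|\nabla P|^2=O(P)$ on compact sets, as for every smooth non-negative function. Hence $|W_0\pi_\theta-\theta|^2=O(P)$.

Fix a linear right inverse $E$ of $W_0$, and set $\tilde m_\theta=\pi_\theta+E(\theta-W_0\pi_\theta)$. Then $W_0\tilde m_\theta=\theta$ and $|\tilde m_\theta-\pi_\theta|^2=O(P)$. Writing $q=\tilde m_\theta+z$, we get $P+|\delta|^2\asymp P+|z|^2$. This proves item 2. It also shows that the zeros with $P(\theta)\le P_0$ are exactly the interior points $\tilde m_\theta=\pi_\theta$, $\theta\in Z$.

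*Step 5: no other zeros.* Remove from $\Delta\mathcal X$ the open tubes over the $K_j$ and the set $\{P(W_0q)<P_0\}$. By (9) and Lemma 10(b), $\psi>0$ on what remains, for small $\mu$. This proves item 1. The closeness claims follow by taking $\sigma$ small and then $\mu$ small, using (4) for $H(Wq)$. ∎

### Proof of Theorem 1

Let $N=2r+2$. Choose interior $\theta_1,\dots,\theta_n$ such that the $m_{\theta_j}$ form a basis of $\mathbb R^{\mathcal X}$, and let $p$ be their average. Choose small disjoint open balls $O_j\ni m_{\theta_j}$ in the interior of $\Delta\mathcal X$. Every $(q_j)\in\prod_jO_j$ is then a basis, and the coordinates $w_j$ of $p$ in this basis are analytic and close to $1/n$. Thus $\prod_jO_j$ is an analytic chart of the space of encoders.

By an affine change of variables, regard $P$ as a polynomial on the affine hull of $\Theta$, with $Z$ so close to $\theta_1$ that $m_\theta\in O_1$ for all $\theta\in Z$. Apply Proposition 3 with $M=n$, arranging that $\tilde m_\theta\in O_1$ for $\theta\in Z$ and that $q_j^*\in O_j$. Then $p$ is a convex combination of zeros of $\psi$, so (2) applies. Write $q_1=\tilde m_\theta+z$. Near the zeros,
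$$\mathcal E\asymp P(\theta)+|z|^2+\sum_{j\ge2}|q_j-q_j^*|^2.$$
This proves item 1.

In an optimal encoder, every posterior of positive mass is a zero of $\psi$. Group these posteriors by the ball $O_j$ that contains them, and replace each group by its barycenter. Represent an empty group by any point of its ball, with mass zero. This expands $p$ in a basis from $\prod_jO_j$, so all $n$ groups have positive mass. There are only $n$ representors, so each group contains exactly one. This proves item 2. ∎

## Appendix C: Proof of Theorem 4

The case $t=0$ follows from (2). For $t\ne0$, choose a linear $\ell_t$ such that
$$\psi_t=\psi+t\Gamma-\ell_t$$
is a non-negative potential for $\beta_c+t$, with $p$ in the convex hull of its zeros. Extend all these functions to $\mathbb R_+^{\mathcal X}$, homogeneously of degree one.

Write vectors as $(\xi^0,\xi^1,\zeta)$ in the basis $q_1^*,\gamma'(0),(q_j^*)_{j\ge2}$. Rays near $q_1^*$ are represented by points $(1,s,\zeta)$. After a reparametrization of the form $s\mapsto s+O(s^2)$, the curve $\gamma$ is represented by $(1,s,\bar\zeta(s))$ with $\bar\zeta=O(s^2)$. Conditions (C1) and (C2) give
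$$\psi(1,s,\zeta)\asymp s^{\nu+2}+|\zeta-\bar\zeta(s)|^2,\qquad\Gamma(1,s,\bar\zeta(s))=\tfrac12\kappa s^2+O(|s|^3).\tag{11}$$

*Step 1: the size of $\ell_t$.* Averaging over zeros of $\psi_t$ gives $\ell_t(p)\ge-C|t|$. Non-negativity gives $\ell_t(q_j^*)\le0$ for all $j$. As $p$ is the average of the $q_j^*$, we get $\ell_t(q_j^*)=O(|t|)$. Now apply $\psi_t(1,s,\bar\zeta(s))\ge0$ at $s=\pm|t|^{1/4}$. This yields $\ell_t(\gamma'(0))=O(|t|^{3/4})$, and hence $|\ell_t|=O(|t|^{3/4})$.

It follows that $\psi_t\to\psi$ uniformly on $\Delta\mathcal X$, so the zeros of $\psi_t$ approach the $q_j^*$. By linear independence, the mass that an optimal encoder places near each $q_j^*$ tends to $1/(n-1)$. For $j\ge2$, nondegeneracy shows that there is exactly one zero near $q_j^*$, at distance $O(|t|^{3/4})$. Evaluating $\psi_t$ at that zero gives the sharper bound
$$\ell_t(q_j^*)=O(|t|^{3/2}),\qquad j\ge2.\tag{12}$$

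*Step 2: reduction to one variable.* For $s$ in a small fixed interval, let $R_t(s)\ge0$ be the minimum of $\psi_t(1,s,\zeta)$ over small $\zeta$. The minimizer $\zeta_t(s)$ is unique, and it is analytic in $(s,t,\ell_t)$. The zeros of $R_t$ correspond to the zeros of $\psi_t$ near $q_1^*$. Expanding to first order in $(t,\ell_t)$,
$$R_t(s)=R_0(s)+(t\Gamma-\ell_t)(1,s,\zeta_0(s))+O(|t|^{3/2})\quad\text{in }C^2.$$
By (11), $R_0\asymp s^{\nu+2}$ and $\zeta_0-\bar\zeta=O(|s|^3)$. Together with (12), this gives, for some $b>0$,
$$R_t''(s)=bs^\nu+\kappa t+O\big(|s|^{\nu+1}+|t||s|+|t|^{3/2}\big).\tag{13}$$
If $\kappa t>0$, then $R_t$ is strictly convex and has a single zero. The effective cardinality is then $n-1$.

*Step 3: splitting.* Let $\kappa t<0$. Put $\rho=|t|^{1/\nu}$ and $f_t(u)=R_t(\rho u)/(|t|\rho^2)$. By (13), $f_t''\to\varphi(u):=bu^\nu-|\kappa|$ locally uniformly, and $f_t''\ge\frac12bu^\nu-2|\kappa|$ on the whole rescaled interval. Let $u_*$ be the positive root of $\varphi$. Zeros of $f_t$ are minima, so they satisfy $|u|\ge u_*-o(1)$.

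The $\xi^1$ coordinate of $p$ is zero. The posteriors near the $q_j^*$, $j\ge2$, contribute $O(|t|^{3/4})=o(\rho)$ to it. Hence the $\xi^0$-weighted mean of $u$ over the posteriors near $q_1^*$ is $o(1)$. In particular, $f_t$ has zeros of both signs.

Take any two zeros $u_-<0<u_+$. Both $f_t$ and $f_t'$ vanish at them, so
$$\int_{u_-}^{u_+}f_t''(u)\,du=\int_{u_-}^{u_+}u\,f_t''(u)\,du=0.$$
The first equation and the lower bound on $f_t''$ show that $u_\pm$ are bounded. Any limit points $a_\pm$ satisfy both equations with $\varphi$ in place of $f_t''$, and $|a_\pm|\ge u_*$. Since $u\varphi(u)$ is odd and is positive for $u>u_*$, the second equation forces $a_-=-a_+$. The first then gives $a_+=(\nu+1)^{1/\nu}u_*$.

All zeros of $f_t$ therefore lie near $\pm a_+$, where $f_t$ is strictly convex. So there are exactly two, at $s_\pm=\pm a_+\rho(1+o(1))$. By the condition on the mean, each carries mass tending to $1/(2(n-1))$.

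Thus $\psi_t$ has exactly $n$ zeros, and the closest two are at distance $\asymp\rho$. Represent these two by $(1,s_\pm,\zeta_t(s_\pm))$. The determinant of all $n$ vectors in our basis is then $\pm(s_+-s_-)+O(|t|^{3/4})\ne0$. Hence the decomposition of $p$ is unique. ∎

## Appendix D: Proof of Theorem 5

In both parts, $p$ is the average of the zeros that we construct.

*(a)* Take $d=1$ and $N=2$, so that $n=3$, and identify $\Theta$ with $[0,1]$. Let $\theta_1=\frac15$, $\theta_2=\frac25$ and $F(\theta)=\theta$. Put
$$\Phi(\theta)=(\theta-\theta_1)^{\nu+2}(\theta-\theta_2)^2.$$
Let $\mathcal J(V)\in\mathbb R^{\nu+4}$ list the derivatives of $V$ of orders $0,\dots,\nu+1$ at $\theta_1$ and of orders $0,1$ at $\theta_2$. Then $\mathcal J(\Phi)=0$. Let $B_1,\dots,B_{\nu+4}$ be the Hermite polynomials dual to $\mathcal J$. Fix disjoint closed intervals $K_1,K_2\subset(0,1)$ around $\theta_1,\theta_2$, on which $\Phi^{(\nu+2)}>0$ and $\Phi''>0$ respectively.

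Define $U_\tau$ for $\tau\in[-\sigma,\sigma]^{\nu+4}$ as in (8), using Lemma 2 with $k=\nu+2$ and $\eta=\sigma^2$. This takes $O(\nu^2)$ terms. Form (7), and replace its term $2H(W_0q)$ by $2H(W_0'q)$, where $W_0'=(1-\mu^2)W_0+\mu^2/2$ entrywise. The result is a potential for a strictly positive channel. The replacement changes it by $O(\mu^2\log(1/\mu))$ uniformly, and by $O(\mu^2)$ with all derivatives on compact sets of interior points. So Lemma 10 applies, with $V_0=U_\tau$.

For small $\sigma$ and then small $\mu$, the map $\tau\mapsto\tau-\mathcal J(V_{\mu,\tau})$ sends the cube into itself. At a fixed point, $\mathcal J(V_{\mu,\tau})=0$. Also, $V_{\mu,\tau}$ is $C^{\nu+2}$-close to $\Phi$ on $K_1\cup K_2$. Taylor's theorem gives
$$V_{\mu,\tau}\asymp(\theta-\theta_1)^{\nu+2}\ \text{ on }K_1,\qquad V_{\mu,\tau}\asymp(\theta-\theta_2)^2\ \text{ on }K_2.$$
Outside the interiors of these intervals, $U_\tau>0$. By Lemma 10, the potential is non-negative and has exactly two zeros. It satisfies (C1), with $\gamma(s)=m_{\theta_1+s}+z_\mu(\theta_1+s)$.

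Condition (C2) is open, so it suffices to check it in the limit $\mu=0$. Linear functions of $m_\theta$ are the quadratics in $\theta$. A quadratic is determined by its value and slope at $\theta_1$ and its value at $\theta_2$, which gives the basis condition.

The function $\Gamma(m_\theta)$ is the binary entropy minus a quadratic. If $\kappa=0$, it has four zeros in $[\theta_1,\theta_2]$, counted with multiplicity. By Rolle's theorem, its third derivative then vanishes somewhere in that interval. But this derivative is $(1-2\theta)/(\theta^2(1-\theta)^2)>0$. So $\kappa\ne0$.

*(b)* Fix an interior $\theta_1\in\Theta$ and affine coordinates $u_1,\dots,u_d$ centered there. Take
$$P=\sum_{i=1}^{d-1}(u_{i+1}-u_i^2)^2+u_d^2,$$
so that $r=4$, $N=10$ and $Z=\{\theta_1\}$. In the coordinates $s=u_1$ and $v_i=u_{i+1}-u_i^2$, we have $u_d=s^{2^{d-1}}+O(|v|)$. Hence $P\asymp s^{2^d}+|v|^2$ near $\theta_1$. Let $\theta(s)$ be the curve $v=0$.

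Let $\mathcal P$ be the $n$-dimensional space of polynomials of degree at most $N$ on $\Theta$. Let $\mathcal P^+$ be the $(n+1)$-dimensional space obtained by adjoining the entropy $H(\theta)$. The functionals $D_if=\frac{d^i}{ds^i}f(\theta(s))\big|_{s=0}$, $i=0,1,2$, are independent on $\mathcal P$, as one sees by testing on $1,u_1,u_1^2$.

Evaluations at interior points span the dual of each space. So some $n-2$ evaluations complete $D_0,D_1$ to a basis of the dual of $\mathcal P$. Likewise, some $n-2$ evaluations complete $D_0,D_1,D_2$ to a basis of the dual of $\mathcal P^+$. The two determinants are analytic in the evaluation points and neither vanishes identically. Hence a single choice $\theta_2,\dots,\theta_{n-1}$ makes both nonzero. These points are necessarily distinct and different from $\theta_1$.

The first determinant gives the basis condition of (C2) for the points $m_{\theta_j}$ and the curve $m_{\theta(s)}$. The second gives $\kappa\ne0$ for the channel $W_0$. Apply Proposition 3 with $M=n-1$. Then (C1) holds with $\nu+2=2^d$ and $\gamma(s)=\tilde m_{\theta(s)}$. Condition (C2) persists by the closeness claims. ∎

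## Appendix E: Proof of Theorem 6

*Normal form.* Use the basis of Appendix C. Near $e^*$, write the weighted posteriors of representors $1$ and $n$ as $w(1,s,\zeta)$ and $w'(1,s',\zeta')$. Write the others as $w_jq_j$, for $2\le j\le n-1$. These vectors must sum to $p$. By (C2) and the implicit function theorem, this constraint determines $w'$, $s'$ and the $w_j$ as analytic functions of $w,s,\zeta,\zeta'$ and the $q_j$. Its $\xi^1$ component gives $s'=O(|s|+\sum_j|q_j-q_j^*|)$.

Set
$$v=\big(\zeta-\bar\zeta(s),\ \zeta'-\bar\zeta(s'),\ (q_j-q_j^*)_j\big).$$
Since $\bar\zeta=O(s^2)$, the variables $(w,s,v)$ are analytic coordinates near $e^*$. By (2) and (11), $\mathcal E\asymp s^{\nu+2}+|v|^2$.

The Morse lemma with parameters changes $v$ so that $\mathcal E=R(w,s)+|v|^2$, where $R$ is analytic and $R\asymp s^{\nu+2}$. Thus $R=A(w,s)s^{\nu+2}$ with $A>0$. Replacing $s$ by $A^{1/(\nu+2)}s$, we obtain
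$$\mathcal E=s^{\nu+2}+|v|^2.\tag{14}$$
The distance to the set of optimal encoders is $\asymp|s|+|v|$. By (6), a step from a point near $e^*$ has length $O(\sqrt{\mathcal E})$, so it stays in the chart. Condition (6) then holds in the new coordinates, with another constant. Write $\Delta_k$ for the $k$-th step and $\mathcal E_k=\mathcal E(e_k)$.

*Upper bound.* This is the usual Łojasiewicz argument [14], [15]. By (14), $|\nabla\mathcal E|\ge c\,\mathcal E^{(\nu+1)/(\nu+2)}$ near $e^*$. By (6), $\mathcal E_k-\mathcal E_{k+1}\ge c|\Delta_k|\,|\nabla\mathcal E(e_k)|$. Concavity of the root then gives
$$\mathcal E_k^{1/(\nu+2)}-\mathcal E_{k+1}^{1/(\nu+2)}\ge c|\Delta_k|.$$
So the trajectory from step $k$ onward has length $O(\mathcal E_k^{1/(\nu+2)})$. If it starts close enough to $e^*$, it stays in any prescribed neighborhood of $e^*$ and converges.

Condition (6) also gives $\mathcal E_k-\mathcal E_{k+1}\ge c\,\mathcal E_k^{1+\nu/(\nu+2)}$. Hence $\mathcal E_k=O(k^{-(\nu+2)/\nu})$. The limit is therefore optimal, and the error is $O(k^{-1/\nu})$.

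*Lower bound.* The function (14) is convex, so $c|\Delta_k|^2\le\mathcal E_k-\mathcal E_{k+1}\le|\nabla\mathcal E(e_k)|\,|\Delta_k|$. This gives
$$|\Delta_k|\le C_1\big(|s_k|^{\nu+1}+|v_k|\big).\tag{15}$$
Convexity also gives $s_k^{\nu+2}-s_{k+1}^{\nu+2}\le(\nu+2)|s_k|^{\nu+1}|\Delta_k|$. By (6), $\mathcal E_k-\mathcal E_{k+1}\ge c|v_k|^2$ for some $c\in(0,1)$. Together,
$$|v_{k+1}|^2\le(1-c)|v_k|^2+C|s_k|^{\nu+1}\big(|s_k|^{\nu+1}+|v_k|\big).$$
With $\vartheta=\sqrt{1-c}$, it follows that
$$|v_{k+1}|\le\vartheta|v_k|+C_2|s_k|^{\nu+1}.\tag{16}$$

Put $K=2C_1/(1-\vartheta)$ and $S_k=|s_k|-K|v_k|$. By (15) and (16),
$$S_{k+1}\ge S_k+C_1|v_k|-C_3|s_k|^{\nu+1}.$$
If $S_k>0$, then $|s_k|^{\nu+1}\le2^\nu\big(S_k^{\nu+1}+(K|v_k|)^{\nu+1}\big)$. In a small neighborhood of $e^*$, the contribution of the second term is absorbed by $C_1|v_k|$. Hence
$$S_{k+1}\ge S_k\big(1-C_4S_k^\nu\big)>0,$$
and so $S_{k+1}^{-\nu}\le S_k^{-\nu}+C_5$.

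Therefore every trajectory that starts close to $e^*$ in the open cone $\{|s|>K|v|\}$ satisfies
$$|s_k|\ge S_k\ge\big(S_0^{-\nu}+C_5k\big)^{-1/\nu}\qquad\text{for all }k.$$
This cone fills at least a fixed fraction of every small ball around $e^*$. ∎
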